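\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathsf C}
\newcommand{\M}{\mathfrak M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}

\title{One Stress--Strain Curve Identifies a Generic Elastically Homogeneous Power-Law Polycrystal and Its Internal Variables}
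\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogenization replaces a polycrystal by a map from strain history to average stress. We show that this map retains the whole microstructure. The setting is periodic power-law crystal plasticity at small strain, with uniform elastic moduli, no hardening, non-integer rate exponents and finitely many orientations. The orientations satisfy an explicit condition that holds almost surely for randomly oriented fcc, bcc and magnesium grains. The grains are arbitrary measurable sets.

We construct one strain history, independent of the material, of arbitrarily small amplitude and duration but with infinitely many jumps. The exact response to it identifies the polycrystal among all elastically homogeneous power-law slip models on the same cell that have five uniformly independent slip systems at each point. It determines the slip systems and the exponents. Up to translation, dilation and point inversion, it also determines the grains, the local slip strengths and the internal variables. Laminates are the only exception: for them, the order of the layers is lost. We also prove that, unless it is a laminate, such a polycrystal has no exact smooth model with finitely many internal variables.
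\end{abstract}

\section{Introduction}

Internal variables summarize the effect of past deformation on present stress \cite{CG,Rice}. In data-driven constitutive modeling they are inferred from stress--strain data, and different fits return different variables \cite{Flaschel}. It is then natural to ask how much of the hidden state of a material the data contain.

Raj, Cao, Stuart and Bhattacharya \cite{RCSB} study this question while learning the response of a magnesium polycrystal. They consider laws generated by an energy and a dissipation potential, and show that the internal variables are unique up to a linear map. Their theorem assumes that the two sets of variables are related by a diffeomorphism, and that the state and its rate can be steered independently. They show by example that the second hypothesis can fail when internal variables outnumber strain components. They also note that the number of internal variables of a homogenized polycrystal is unknown, as is the existence of exact potentials for it.

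The physical internal variables of a polycrystal are its slip fields. They have infinitely many degrees of freedom, and are driven and observed through six averages. We prove that they are nevertheless identifiable, and so is the microstructure that carries them. We work at small strain, with uniform elastic moduli and without hardening. A polycrystal is called \emph{generic} if its rate exponents are not integers and its slip systems satisfy the algebraic condition in Assumption~\ref{as:main}. This places no restriction on the shapes of the grains. Our contributions are the following.

\begin{enumerate}[label=(C\arabic*)]
\item The exact response to one fixed strain history determines a generic polycrystal within the class of slip models of Definition~\ref{def:slip}. Neither the slip systems nor the flow rules need be known beforehand. Except for laminates, the microstructure and the slip fields are determined up to a substitution $x\mapsto\lambda x+x_0$.

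This substitution plays the role of the linear map in \cite{RCSB}. We assume neither a diffeomorphism nor controllability, but we compare slip models rather than arbitrary pairs of potentials. The classical uniqueness theorem of inverse homogenization concerns linear media and recovers a spectral measure \cite{Cherkaev}. That measure does not determine the geometry: all coated-sphere assemblages with the same core fraction share it \cite{Milton}. Recent work recovers statistics of microstructure from a distribution of effective properties \cite{VGBS}. We know of no earlier publication that recovers the geometry of a specimen from its own homogenized response.

\item The condition on the slip systems holds for almost all orientations of fcc and bcc grains, and of magnesium grains with basal, prismatic, second-order pyramidal and tensile twin systems.

The polycrystals in \cite{RCSB} also have randomly oriented grains. Their data use finite strain and Taylor averaging, whereas we solve the equilibrium equation in the cell; see Remark~\ref{rem:taylor}.

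\item A generic polycrystal that is not a laminate has no exact model with finitely many internal variables that is smooth near its initial state.

The homogenized law is classically written with the whole plastic strain field as its state \cite{Suquet}, and finite reductions are known for one-dimensional layered viscoelastic media \cite{BLST}. Our result excludes a smooth finite reduction for every geometry other than layers.
\end{enumerate}

The proofs borrow several ideas. Iterated Lie derivatives and the associated rank bound come from realization theory \cite{Fliess}, and the notion of one input that distinguishes all systems from \cite{Sussmann}. Nonlinear interactions are used as a probe in \cite{KLU}. The passage from averages indexed by trees to invariant $\sigma$-algebras is known for graphs and bounded kernels \cite{Dvorak,GR}, and we adapt it to a singular integral operator. The main new steps are the extraction of these averages from a stress response, the use of linear relations among slip systems, and a rigidity theorem for algebras of periodic functions.

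Section~\ref{sec:frame} sets up the cell problem. Section~\ref{sec:method} constructs the strain history and the quantities that it measures. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} discusses their limitations. Appendix~\ref{app} contains the proofs.

\section{Mathematical Framework}\label{sec:frame}

Let $\Sym$ be the symmetric $3\times3$ matrices and $\Dev$ the traceless ones, and write $a\odot b=\frac12(a\otimes b+b\otimes a)$. The cell is $Y=\R^3/\Z^3$, and $\av{\cdot}$ is the average over $Y$. We put $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ and $\tau_+=\max(\tau,0)$.

\subsection{Slip Models and Polycrystals}

\begin{definition}\label{def:slip}
A \emph{slip model} $\M$ consists of a constant symmetric positive definite elasticity tensor $\C$ and a finite set $\cI$ of systems. Each $s\in\cI$ has a unit Schmid tensor $m_s\in\Dev$, an exponent $r_s>0$, and a weight $w_s\in L^\infty(Y)$ with $w_s\ge0$ and $\av{w_s}>0$. The $m_s$ are distinct, and for some $c>0$,
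\begin{equation}\label{eq:mises}
\mathsf A(x):=\sum_s w_s(x)\,m_s\otimes m_s\ \ge\ c\,\mathrm{Id}\quad\text{on $\Dev$, for a.e.\ $x$.}
\end{equation}
It is a \emph{polycrystal} if there are finite partitions $\cI=\bigcup_g\cI_g$ and $Y=\bigcup_gY_g$, with $Y_g$ measurable, such that for $s\in\cI_g$ the weight $w_s$ vanishes outside $Y_g$ and is bounded away from zero on $Y_g$. It is a \emph{laminate} with normal $k\in\Z^3\setminus\{0\}$ if $w=(w_s)_s$ is a function of $k\cdot x$.
\end{definition}

Condition \eqref{eq:mises} is the von Mises requirement of five independent slip systems. Forward and backward slip count as two systems, $m$ and $-m$, so twinning treated as one-sided slip is allowed. The set $Y_g$ is the union of the grains with one orientation. Strengths may vary inside a grain.

For a macroscopic strain history $E(t)\in\Sym$, the cell problem for the periodic displacement $u$ and the slips $\gamma_s$ is
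\begin{equation}\label{eq:cell}
\begin{gathered}
\sigma=\C\Big(E+\operatorname{sym}\nabla u-\sum_s\gamma_sm_s\Big),\qquad \operatorname{div}\sigma=0,\\
\dot\gamma_s=w_s\,(m_s\cdot\sigma)_+^{r_s},\qquad \gamma_s(0)=0.
\end{gathered}
\end{equation}
The \emph{response} is $S(t)=\av{\sigma(t)}$. This is a two-potential law of the form used in \cite{RCSB}, with the infinite-dimensional internal variable $\xi=(\gamma_s)_s$.

\subsection{Stress Formulation of the Dynamics}

Let $\cH$ be the space of divergence-free fields in $L^2(Y;\Sym)$, with norm $\|\sigma\|^2=\av{\sigma\cdot\C^{-1}\sigma}$. Put $\cH_\infty=\cH\cap\bigcap_{q<\infty}L^q$. Let $\Gamma p$ be the projection of $\C p$ onto $\cH$ that is orthogonal for this norm.

The operator $\Gamma$ is a Fourier multiplier with a symmetric positive semidefinite symbol, and $\Gamma(0)=\C$. For $k\ne0$ the symbol is smooth, depends only on the line $\R k$, and has kernel $\{k\odot a:a\in\R^3\}$. Calder\'on--Zygmund theory (\cite[Chs.~II--III]{Stein}, \cite[Ch.~VII]{SW}) gives
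\begin{equation}\label{eq:CZ}
\|\Gamma\|_{L^q\to L^q}\le cq,\qquad 2\le q<\infty.
\end{equation}
Write $\Gamma_Dp=\operatorname{dev}\Gamma p$ for $\Dev$-valued $p$. Since the symbol is semidefinite,
\begin{equation}\label{eq:ker}
\ker\Gamma_D(k)=\{k\odot a:\ a\cdot k=0\}\qquad(k\in\Z^3).
\end{equation}

The functional
\[
\Phi(\sigma)=\sum_s\frac{\av{w_s(m_s\cdot\sigma)_+^{r_s+1}}}{r_s+1}
\]
is convex, lower semicontinuous and densely defined on $\cH$. We understand \eqref{eq:cell} in its usual stress formulation, for the residual stress $z=\sigma-\C E$:
\begin{equation}\label{eq:flow}
\dot z+\partial\Phi(\C E+z)\ni0,\qquad z(0)=0,\qquad S=\C E+\av z.
\end{equation}
The slips are recovered by integrating their rates. If $E$ is piecewise Lipschitz with finitely many jumps, \eqref{eq:flow} has a unique continuous solution. The distance between two solutions with different initial values does not increase \cite[Ch.~III]{Brezis}.

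For $\sigma\in\cH_\infty$ we have $\Gamma\sum_sw_s(m_s\cdot\sigma)_+^{r_s}m_s\in\partial\Phi(\sigma)$. If $y$ is polynomial in time with coefficients in $\cH_\infty$, monotonicity therefore gives
\begin{equation}\label{eq:compare}
\frac{d}{dt}\|z-y\|\le\Big\|\dot y+\Gamma\sum_sw_s\big(m_s\cdot(\C E+y)\big)_+^{r_s}m_s\Big\|.
\end{equation}
Taking $y=0$ shows that $\|z(t)\|\le ct$, where $c$ depends only on $\M$ and $\sup|E|$.

\section{Methodology}\label{sec:method}

\subsection{The Strain History}

Fix $\delta>0$ and a countable dense subset $\cE$ of the ball $\{|E|<\delta\}$. A \emph{program} is a finite list of strains $E_1,\dots,E_L\in\cE$ together with positive rationals $\tau_1,\dots,\tau_L$ whose sum is one. Choose a sequence in which every program occurs infinitely often. Set
\[
\bar t_n=2\delta\,2^{-n!},\qquad \epsilon_n=\bar t_n-\bar t_{n+1}\qquad(n\ge1).
\]
On $(\bar t_{n+1},\bar t_n]$ the history $E_*$ runs the $n$th program: it holds each $E_i$ in turn for a time $\epsilon_n\tau_i$. This defines $E_*$ on $(0,\delta]$, with no reference to a material.

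The response to $E_*$ is the limit of the responses to the histories in which $E_*$ is replaced by zero before $\bar t_n$. The limit exists by contraction and the bound $\|z(t)\|\le ct$. For every $M$ we have $\bar t_{n+1}=O(\epsilon_n^M)$. Thus each program starts, to all orders, from the virgin state.

Two models that agree on all continuous piecewise linear histories starting at zero also agree on $E_*$. Indeed, \eqref{eq:compare} with $y$ constant in time, and the density of $\cH_\infty$, show that the response to a jump is the limit of the responses to short ramps.

\subsection{Polynomial Vector Fields}

Call a strain $E$ \emph{regular} if $m_s\cdot\C E\neq0$ for all $s$. Fix an order $M$. For regular $E$, the Taylor polynomial in $z$ of the velocity in \eqref{eq:flow} is
\begin{equation}\label{eq:X}
X_E=-\sum_s\sum_{j=0}^M\beta_{s,j}(E)\,X_{s,j},\qquad X_{s,j}(z)=\Gamma\big[w_s(m_s\cdot z)^jm_s\big].
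\end{equation}
Here $\beta_{s,j}(E)=\binom{r_s}{j}(m_s\cdot\C E)^{r_s-j}$ if $m_s\cdot\C E>0$, and $\beta_{s,j}(E)=0$ otherwise. These are polynomial vector fields on $\cH_\infty$. They act on polynomial functions $f$ by $(Xf)(z)=Df(z)[X(z)]$. We write $\partial_v$ for the action of a constant field $v$, and $h(z)=\av z$ for the observed function.

\subsection{Tree Averages}

Let $T$ be a finite rooted tree whose vertices are labeled by systems. Suppose that the root has label $s$ and carries the subtrees $T_1,\dots,T_j$, where $j\ge0$. Define recursively
\begin{equation}\label{eq:tree}
a_T=\prod_{i=1}^j(m_s\cdot v_{T_i}),\qquad v_T=\Gamma[w_sa_Tm_s]\in\cH_\infty .
\end{equation}
We call $\av{w_sa_T}$ a \emph{tree average}. A commutator with $\partial_v$ differentiates a vector field in the direction $v$. Hence
\begin{equation}\label{eq:bracket}
\partial_{v_T}=\frac1{j!}\big[\partial_{v_{T_1}},[\cdots[\partial_{v_{T_j}},X_{s,j}]\cdots]\big],\qquad \partial_{v_T}h=\av{w_sa_T}\,\C m_s.
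\end{equation}
By induction, $\partial_{v_T}$ is a multiple of an iterated commutator of $|T|$ of the fields $X_{s,j}$, where $|T|$ is the number of vertices. The form of this commutator depends only on $T$.

The identification proceeds in three stages. First, switching between strains measures products of the $X_E$, and hence all tree averages. Second, equal tree averages give an isomorphism between algebras of functions on the two cells, and it commutes with averaging over parallel planes. Third, unless the algebras are layered, such an isomorphism is a substitution $x\mapsto\lambda x+x_0$.

\section{Results and Discussion}\label{sec:results}

Section~\ref{ssec:id} lists the changes of microstructure that preserve the response and then shows that, for generic polycrystals, there are no others. Section~\ref{ssec:ex} verifies the hypothesis for common crystals. Section~\ref{ssec:num} treats the number of internal variables.

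\subsection{Identifiability of Microstructure and Internal Variables}\label{ssec:id}

\begin{definition}\label{def:eq}
Slip models $\M$ and $\wt\M$ are \emph{equivalent} if $\wt\C=\C$, the lists $(m_s,r_s)$ agree after relabeling, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\wt w(x)=w(\lambda x+x_0)$ a.e.\ on $\R^3$, for some $\lambda\in\mathbb Q\setminus\{0\}$ and $x_0\in\R^3$;
\item both are laminates with a common normal, and $w$ and $\wt w$ have the same distribution in $\R^{\cI}$.
\end{enumerate}
\end{definition}

Negative $\lambda$ corresponds to point inversion. Values $|\lambda|\ne1$ occur when a cell contains several periods of the microstructure.

\begin{theorem}\label{th:inv}
Equivalent slip models have the same response to every piecewise Lipschitz history, and hence to $E_*$. In case (a), along piecewise Lipschitz histories,
\[
\wt\sigma(x,t)=\sigma(\lambda x+x_0,t),\qquad \wt\gamma_s(x,t)=\gamma_s(\lambda x+x_0,t).
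\]
\end{theorem}

The converse uses the fact that a crystal has more than five slip systems. A \emph{circuit} is a minimal linearly dependent set of Schmid tensors. It satisfies one linear relation up to scaling, and all coefficients of that relation are nonzero. A circuit is \emph{admissible} if its span contains no nonzero tensor $k\odot a$ with $k\in\Z^3$ and $a\in\R^3$. A family of circuits \emph{connects} a set of systems if any two systems are joined by a chain in which consecutive members lie in a common circuit of the family.

\begin{assumption}\label{as:main}
The model $\M$ is a polycrystal, no exponent $r_s$ is an integer, and each $\cI_g$ is connected by the admissible circuits that it contains.
\end{assumption}

\begin{theorem}\label{th:main}
Let $\M$ satisfy Assumption~\ref{as:main}, and let $\wt\M$ be any slip model. If their responses to $E_*$ coincide on $(0,\delta]$, then $\M$ and $\wt\M$ are equivalent.
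\end{theorem}

The competitor $\wt\M$ is not assumed to consist of grains, and it may have any number of systems with any positive exponents. If $\M$ is not a laminate, the conclusion is case (a). Then the shape, relative position and slip systems of every grain are determined. By Theorem~\ref{th:inv}, so are the local stress and slip fields under every other loading.

Approximate fits converge when the weights have bounded variation.

\begin{corollary}\label{cor}
Let $\M$ satisfy Assumption~\ref{as:main}. Let $\M^i$ be slip models with the same $\C,m_s,r_s$, whose weights $w^i$ are bounded in $L^\infty\cap BV$ and satisfy \eqref{eq:mises} with a common constant. Suppose that their responses to $E_*$ converge pointwise to that of $\M$. Then every subsequence of $(w^i)$ has a further subsequence that converges in $L^1$ to the weights of a model equivalent to $\M$.
\end{corollary}

\begin{remark}\label{rem:taylor}
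Taylor averaging sets $u=0$ in \eqref{eq:cell} and drops the equilibrium equation. The response then depends on $w$ only through its distribution. All the geometric information in Theorem~\ref{th:main} is therefore carried by the elastic interaction between material points.
\end{remark}

\subsection{Crystals That Satisfy the Assumption}\label{ssec:ex}

\begin{proposition}\label{prop:generic}
For each of finitely many $g$, let $\mathcal M_g$ be a finite set of tensors $\sqrt2\,b\odot n$, with $b,n$ orthonormal, that spans $\Dev$ and is connected by circuits with at most four members. For almost every choice of rotations $O_g\in SO(3)$, the sets $O_g\mathcal M_gO_g^\top$ are disjoint and each is connected by admissible circuits.
\end{proposition}

The exceptional set of orientations does not depend on the grains $Y_g$ or on the weights. Rescaling tensors does not affect circuits, and $\{m,-m\}$ is a circuit. We therefore list Schmid tensors up to scalar factors.

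\begin{example}[Cubic crystals]
Let $n_1,\dots,n_4$ be unit normals of the $\{111\}$ planes, with sum zero. The fcc Schmid tensors are $n_i\odot n_j-n_i\odot n_k$ for distinct $i,j,k$. The six tensors $n_i\odot n_j$, $i<j$, form a basis of $\Sym$. The Schmid tensors are the edge vectors of an octahedral graph on these six vertices, so they span a five-dimensional space. The eight faces are circuits that connect all twelve edges. The bcc systems $\{110\}\langle111\rangle$ have the same Schmid tensors.
\end{example}

\begin{example}[Magnesium]
Let $c$ be the unit hexagonal axis, let $a_1,a_2,a_3$ be unit basal lattice directions with sum zero, and put $a_i'=c\times a_i$. The basal, prismatic, second-order pyramidal and tensile twin tensors are, respectively,
\begin{gather*}
B_i=a_i\odot c,\qquad P_i=a_i\odot a_i',\\
D_i^\pm=c\otimes c-a_i\otimes a_i\pm\kappa B_i,\qquad Z_i^\pm=c\otimes c-a_i'\otimes a_i'\pm\kappa'\,a_i'\odot c.
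\end{gather*}
Here $\kappa,\kappa'\neq0$, because the axial ratio $1.624$ differs from $1$ and $\sqrt3$. These tensors span $\Dev$. For distinct $i,j,k$, the vector $a_j-a_k$ is parallel to $a_i'$, and $D_j^+-D_k^-=a_i\odot(a_j-a_k)-\kappa B_i$. Hence
\[
\{B_1,B_2,B_3\},\quad\{D_i^+,D_i^-,B_i\},\quad\{Z_i^+,Z_i^-,B_j,B_k\},\quad\{D_j^+,D_k^-,B_i,P_i\}
\]
are circuits, and they connect all the systems.
\end{example}

\subsection{Number of Internal Variables}\label{ssec:num}

Consider a Markovian law, with or without potentials,
\begin{equation}\label{eq:markov}
\dot\xi=G(E,\xi),\qquad \xi(0)=0\in\R^n,\qquad S=F(E,\xi).
\end{equation}
Call it an \emph{exact smooth model} of $\M$ if there is a set $\cE'$, dense in a ball about zero, with two properties. For each $E\in\cE'$, the maps $G(E,\cdot)$ and $F(E,\cdot)$ are $C^\infty$ near $0$. For each finite list of strains in $\cE'$, held in turn for sufficiently short times, \eqref{eq:markov} reproduces the response of $\M$.

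\begin{theorem}\label{th:dim}
If $\M$ satisfies Assumption~\ref{as:main} and is not a laminate, then it has no exact smooth model for any finite $n$. A laminate whose weights take finitely many values has one.
\end{theorem}

Thus a generic polycrystal with uniform strengths in each $Y_g$ has an exact smooth model if and only if it is a laminate. In all other geometries, a dimension $n$ selected in training reflects the chosen tolerance.

\section{Conclusion}\label{sec:concl}

For a generic elastically homogeneous power-law polycrystal, the homogenized law determines the slip model up to the equivalence of Definition~\ref{def:eq}. Except for laminates, the physical internal variables are identifiable up to a change of origin, scale and sign of the coordinates. They cannot be replaced exactly by finitely many smoothly evolving variables.

These are statements about exact data. Corollary~\ref{cor} gives no rate, and the proof uses short-time coefficients of arbitrarily high order, so we expect reconstruction to be severely ill-conditioned. There is no conflict with the accuracy of small surrogates such as those of \cite{RCSB}. The proof does not cover heterogeneous elastic moduli, hardening, integer exponents, rate-independent slip or finite strain. These cases, and quantitative stability, are left open.

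\appendix
\section{Proofs}\label{app}

\subsection{Equivalent Models}\label{app:inv}

\begin{proof}[Proof of Theorem~\ref{th:inv}]
Let $V:\cH_0\to\cH$ be a linear isometry of Hilbert spaces. Suppose that its range contains the constants and that $\Phi(VV^*\sigma)\le\Phi(\sigma)$ for all $\sigma$. If $\zeta\in\partial(\Phi\circ V)(\eta)$, then
\[
\Phi(\sigma)\ge\Phi(VV^*\sigma)\ge\Phi(V\eta)+(V\zeta,\sigma-V\eta)_{\cH}.
\]
So $V\zeta\in\partial\Phi(V\eta)$, and $V$ maps the solution of \eqref{eq:flow} for $\Phi\circ V$ to the solution for $\Phi$.

In case (a), write $\lambda=i/j$ with nonzero integers $i,j$. Apply this observation to the model with weights $w(ix+x_0)$ and to $V\eta(x)=\eta(ix+x_0)$. The operator $VV^*$ averages over translations by $i^{-1}\Z^3$. These preserve the weights, so Jensen's inequality gives the hypothesis. The stress of this model is thus $\sigma(ix+x_0)$. Its weights also equal $\wt w(jx)$, so its stress is also $\wt\sigma(jx)$. The assertions follow.

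In case (b), let $k$ be the normal and $\nu$ the common distribution. Let $\cH_0$ consist of the $\eta\in L^2(\nu;\Sym)$ for which $\eta k$ is constant, normed using $\C^{-1}$, and put $V\eta=\eta\circ w$. The average of any $\sigma\in\cH$ over the planes normal to $k$ has constant traction. Hence $VV^*$ is conditional expectation given $w$, and Jensen's inequality applies again. The reduced problem depends on $w$ only through $k$ and $\nu$.
\end{proof}

\subsection{The Response Determines the Tree Averages}

\begin{lemma}\label{lem:exp}
Let $E_1,\dots,E_L$ be regular, with $L\le M$. Starting from $z=0$, hold each $E_i$ in turn for a time $t_i$. Then the final value of $\av z$ is $\pi(t)+O(|t|^{M+1})$, where $\pi$ is a polynomial of degree at most $M$ in $t=(t_1,\dots,t_L)$. The coefficient of $t_1\cdots t_L$ in $\pi$ is
\begin{equation}\label{eq:word}
(X_{E_1}\cdots X_{E_L}h)(0).
\end{equation}
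For fixed $\C,m_s,r_s$ and weights bounded in $L^\infty$, the error is uniform and $\pi$ depends continuously on $w\in L^1$.
\end{lemma}

\begin{proof}
Put $z_0=0$. Define formal power series $z_i(t_1,\dots,t_i)$ by
\[
\partial_{t_i}z_i=X_{E_i}(z_i),\qquad z_i|_{t_i=0}=z_{i-1}.
\]
They have no constant term. Their coefficients are obtained from the weights by finitely many products and applications of $\Gamma$, so they lie in $\cH_\infty$.

Let $y_i$ be the truncation of $z_i$ at total degree $M$. Then $y_i=O(|t|)$ in every $L^q$, and $\partial_{t_i}y_i-X_{E_i}(y_i)$ is a polynomial whose monomials have degree at least $M$. For $\tau\neq0$, the function $y\mapsto(\tau+y)_+^r$ differs from its Taylor polynomial of degree $M$ by at most $c(|y|^{M+1}+|y|^{M+1+r})$. Hence the right side of \eqref{eq:compare} is $O(|t|^M)$ for $y=y_i$. Integrating over the $L$ intervals gives the expansion, with $\pi=\av{y_L}$.

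For a polynomial function $f$, the coefficient of $t_i$ in $f(z_i)$ is $(X_{E_i}f)(z_{i-1})$. Using this for $i=L,\dots,1$ gives \eqref{eq:word}. The last assertion follows from \eqref{eq:CZ} and H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:trees}
Under the hypotheses of Theorem~\ref{th:main}, the two models have the same $\C$, the same list $(m_s,r_s)$, and the same tree averages.
\end{lemma}

\begin{proof}
Let $n\to\infty$ through the occurrences of one program. Then $S(\bar t_n)\to\C E_L$, so $\wt\C=\C$. Suppose that the strains of the program are regular for both models. Contraction, the bound $\|z(\bar t_{n+1})\|\le c\bar t_{n+1}$ and Lemma~\ref{lem:exp} give
\begin{equation}\label{eq:data}
S(\bar t_n)=\C E_L+\pi(\epsilon_n\tau_1,\dots,\epsilon_n\tau_L)+O(\epsilon_n^{M+1}).
\end{equation}
Each homogeneous part of $\pi-\wt\pi$ therefore vanishes at $(\tau_1,\dots,\tau_L)$. These points are dense in the simplex, so $\pi=\wt\pi$. Hence the quantities \eqref{eq:word} agree for all strains in $\cE$ that are regular for both models. Such strains are dense in the ball.

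Take $L=1$, apply $\C^{-1}$, and contract with $\Sigma=\C E$. By continuity, for all small $\Sigma$,
\begin{equation}\label{eq:first}
\sum_{s\in\cI}\av{w_s}(m_s\cdot\Sigma)_+^{r_s+1}=\sum_{s'\in\wt\cI}\av{\wt w_{s'}}(\wt m_{s'}\cdot\Sigma)_+^{\wt r_{s'}+1}.
\end{equation}
Fix $s$. Work in a small open set where $\tau=m_s\cdot\Sigma>0$ and all terms are smooth. Terms with tensor $-m_s$ vanish there. For each tensor $m\ne\pm m_s$ in \eqref{eq:first}, differentiate once in a direction $\eta$ with $m\cdot\eta=0$ and $m_s\cdot\eta=1$. This removes every term whose tensor is not $m_s$, and differentiates the remaining terms in $\tau$.

Since $r_s\notin\Z$, the left side does not become zero. So $\wt\M$ has a system with the tensor $m_s$, the same exponent and the same mean weight. Cancel these terms in \eqref{eq:first}, for all $s$. The remaining terms are nonnegative and sum to zero, so there are none.

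The same differentiation shows that the functions $\beta_{s,j}$, $j\le M$, are linearly independent on the regular strains in the ball. Indeed, for fixed $s$ they are nonzero multiples of distinct non-integer powers of $\tau$. By continuity, the vectors $(\beta_{s,j}(E))_{s,j}$ with regular $E\in\cE$ span the whole coordinate space. Thus
\begin{equation}\label{eq:span}
\text{each $X_{s,j}$ with $j\le M$ is a linear combination of the fields $X_E$,}
\end{equation}
with coefficients that do not depend on the weights. Take $M\ge|T|$. By \eqref{eq:bracket}, $\av{w_sa_T}\C m_s$ is a linear combination of the quantities \eqref{eq:word}, with the same coefficients for both models.
\end{proof}

\subsection{An Isomorphism of Algebras}

In this subsection $\M$ and $\wt\M$ have the same $\C$, $m_s$, $r_s$ and tree averages. Give $\cI\times Y$ the measure $\mu$ that equals $w_s\,dx$ on the sheet $\{s\}\times Y$. For a function $a=(a_s)_s$ on this space, put
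\[
(Ka)_s=m_s\cdot\Gamma\sum_{s'}w_{s'}a_{s'}m_{s'}.
\]
The operator $K$ is self-adjoint on $L^2(\mu)$. By \eqref{eq:CZ}, its norm on $L^q(\mu)$ is $O(q)$ for $q\ge2$. Define $\wt\mu$ and $\wt K$ in the same way. The next lemma is the analogue of part of \cite[Theorem~1.2]{GR}.

\begin{lemma}\label{lem:sigma}
There are $\sigma$-algebras $\cF,\wt\cF$ containing the sheets, and a unitary map $\mathbf U:L^2(\cF,\mu)\to L^2(\wt\cF,\wt\mu)$, with the following properties. It preserves joint distributions and the indicator of each sheet. Its domain and range are invariant under $K$ and $\wt K$ respectively, and $\mathbf UK=\wt K\mathbf U$. Its domain lies in the closed span of the functions $a_T$, each placed on the sheet of its root.
\end{lemma}

\begin{proof}
Let $\cJ$ be the closure of the real span of the pairs $(a_T,\wt a_T)$, for convergence in all $L^q$ with $q<\infty$. A product of two tree functions is zero or is obtained by merging their roots. The function $Ka_T$ is a sum of tree functions obtained by adding a new root. Trees with one vertex give the indicators of the sheets. Hence $\cJ$ is a unital algebra invariant under $(K,\wt K)$, and
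\[
\int a\,d\mu=\int\wt a\,d\wt\mu\qquad\text{for all }(a,\wt a)\in\cJ.
\]
Let $\cJ_b$ consist of the pairs in $\cJ$ with both entries bounded.

Take finitely many pairs $(b_i,\wt b_i)\in\cJ$ whose $L^q$ norms are $O(q)$. The vectors $b=(b_i)$ and $\wt b=(\wt b_i)$ have the same moments, and both have a finite exponential moment. They therefore have the same distribution $\nu$, and polynomials are dense in $L^q(\nu)$ for all $q<\infty$. (Both facts hold because the Fourier transforms involved are analytic in a strip.) Approximating a bounded Borel function $f$ by polynomials shows that
\begin{equation}\label{eq:borel}
(f(b),f(\wt b))\in\cJ_b.
\end{equation}

Let $\cF$ and $\wt\cF$ be generated by the first and second entries of $\cJ_b$. By \eqref{eq:borel}, these entries are dense in $L^2(\cF)$ and $L^2(\wt\cF)$. Since $\int a^2d\mu=\int\wt a^2d\wt\mu$, the rule $a\mapsto\wt a$ is well defined and extends to a unitary map $\mathbf U$. Equality of joint distributions passes to $L^2$ limits.

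Finally, let $(a,\wt a)\in\cJ_b$. Apply \eqref{eq:borel} to $(Ka,\wt K\wt a)$, with $f$ a truncation, and let the truncation level tend to infinity. This gives $Ka\in L^2(\cF)$ and $\mathbf UKa=\wt K\wt a$.
\end{proof}

For a line $\theta$ through the origin of $\R^3$, let $R_\theta$ be the Fourier projection onto $\theta\cap\Z^3$. It is the average over a closed subgroup of $Y$, so it preserves real bounded functions. By a \emph{directional algebra} we mean the algebra of all real bounded functions measurable for some sub-$\sigma$-algebra of $Y$, provided that it is invariant under every $R_\theta$. An \emph{isomorphism} of directional algebras is an algebra isomorphism that preserves means and commutes with every $R_\theta$. It preserves moments, hence distributions, and it extends to a unitary map between the $L^2$ closures.

Lemma~\ref{lem:sigma} treats each slip system on a separate copy of the cell. We now use the circuits to join these copies.

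\begin{proposition}\label{prop:glue}
If $\M$ satisfies Assumption~\ref{as:main}, there is an isomorphism $U:\cA\to\wt\cA$ of directional algebras with $w_s\in\cA$ and $Uw_s=\wt w_s$ for all $s$. Moreover, $(a_s)_s\in L^2(\cF)$ whenever every $a_s$ lies in $\cA$.
\end{proposition}

\begin{proof}
Conditional expectation onto $\wt\cF$ commutes with $\wt K$, because $\wt K$ is self-adjoint and leaves $L^2(\wt\cF)$ invariant. Follow it by $\mathbf U^{-1}$. The resulting operator intertwines $\wt K$ with $K$ and acts sheet by sheet. For $s\in\cI_g$ it gives a bounded map $Q_s:L^2(Y)\to L^2(Y_g)$, with $Q_s1=1$ and $\av{w_sQ_sa}=\av{\wt w_sa}$. We extend these maps complex linearly. The intertwining relation reads
\begin{equation}\label{eq:inter}
Q_s\Big(m_s\cdot\Gamma\sum_{s'}\wt w_{s'}a_{s'}m_{s'}\Big)=m_s\cdot\Gamma\sum_{s'}w_{s'}(Q_{s'}a_{s'})m_{s'}\quad\text{on }Y_g.
\end{equation}
Given $p\in L^2(Y;\Dev)$, use \eqref{eq:mises} to set $a_s=m_s\cdot\wt{\mathsf A}^{-1}p$. Then $\sum_s\wt w_sa_sm_s=p$. With $Jp=\sum_sw_s(Q_sa_s)m_s$ we obtain
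\begin{equation}\label{eq:J}
Q_s(m_s\cdot\Gamma p)=m_s\cdot\Gamma Jp\quad\text{on }Y_g,\qquad\av{Jp}=\av p.
\end{equation}

\emph{Step 1: $Q_s$ depends only on $g$.} Let $\sum_{s\in I}c_sm_s=0$ be the relation of an admissible circuit $I\subset\cI_g$. Take $p=e_ld$ in \eqref{eq:J}, with $l\in\Z^3$ and $d\in\Dev$. Multiply by $c_s$ and sum over $I$. Since $d$ is arbitrary,
\[
\Gamma_D(l)\sum_{s\in I}c_s(Q_se_l)(x)\,m_s=0\qquad\text{for a.e.\ }x\in Y_g.
\]
By \eqref{eq:ker} and admissibility, the real and imaginary parts of the sum vanish. The relation of a circuit is unique up to scaling and has nonzero coefficients. So $Q_se_l$ is the same for all $s\in I$. This holds for every $l$, and the admissible circuits connect $\cI_g$. Hence the $Q_s$ with $s\in\cI_g$ coincide.

Together they define an operator $Q$ on $L^2(Y)$ with $Q1=1$. The $m_s$ with $s\in\cI_g$ span $\Dev$, so \eqref{eq:J} becomes $Q\Gamma_D=\Gamma_DJ$, with $Q$ acting componentwise.

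\emph{Step 2: $Q$ preserves directions.} For $p=e_ld$ with $l\ne0$, the $k$th Fourier coefficient of this identity is
\[
\widehat{Qe_l}(k)\,\Gamma_D(l)d=\Gamma_D(k)\,\widehat{Jp}(k).
\]
For $k=0$ the right side vanishes, because $\av{Jp}=0$. Thus $Q$ preserves means.

Suppose that $k\neq0$ and $\widehat{Qe_l}(k)\ne0$. Then the range of $\Gamma_D(l)$ lies in that of $\Gamma_D(k)$, so $\ker\Gamma_D(k)\subset\ker\Gamma_D(l)$. This forces $k\parallel l$. Otherwise $k\odot a=l\odot b$ would require $a\in\R l$, whereas $a$ ranges over a plane. Consequently $Q$ commutes with every $R_\theta$ and with $\Gamma_D$.

\emph{Step 3: $Q$ matches the weights.} In \eqref{eq:inter}, take a function that equals $a$ on one sheet and zero on the others. Step~2 gives, for each $s$,
\[
\Gamma_D\big[(Q(\wt w_sa)-w_sQa)\,m_s\big]=0.
\]
Each $m_s$ belongs to an admissible circuit, so $\Gamma_D(k)m_s\ne0$ for all $k\in\Z^3$. Therefore
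\begin{equation}\label{eq:module}
Q(\wt w_sa)=w_sQa\qquad(a\in L^2(Y)).
\end{equation}
It follows that $\av{f(\wt w)}=\av{Qf(\wt w)}=\av{f(w)}$ for every polynomial $f$. So $w$ and $\wt w$ have the same distribution. In particular, $\wt\M$ is a polycrystal with the same groups $\cI_g$ and some sets $\wt Y_g$.

\emph{Step 4: the algebras.} Let $\cF_s,\wt\cF_s,\mathbf U_s$ be the restrictions of $\cF,\wt\cF,\mathbf U$ to the sheet $s\in\cI_g$. The range of $Q_s$ is $L^2(\cF_s)$. Its adjoint for the weights $w_s,\wt w_s$ is conditional expectation onto $\cF_s$ followed by $\mathbf U_s$. By \eqref{eq:module}, this equals the restriction to $L^2(Y_g)$ of the unweighted adjoint $Q^*$. Hence $\cF_s$, $\wt\cF_s$ and $\mathbf U_s$ depend only on $g$.

Joining them over $g$ gives algebras $\cA=Q(L^\infty)$ and $\wt\cA=Q^*(L^\infty)$ of real functions, and an algebra isomorphism $U=Q^*|_{\cA}$ with inverse $Q|_{\wt\cA}$. By Step~2, both algebras are directional and $U$ is an isomorphism of directional algebras. Finally, \eqref{eq:module} and its adjoint give $w_s=Q\wt w_s\in\cA$ and $Uw_s=\wt w_sQ^*1=\wt w_s$.
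\end{proof}

\subsection{Rigidity of Directional Algebras}

Call a line $\theta$ \emph{active} for $\cA$ if $R_\theta\cA$ contains a nonconstant function.

\begin{proposition}\label{prop:rigid}
Let $U:\cA\to\wt\cA$ be an isomorphism of directional algebras. The two algebras have the same active lines. If there are at least two, then there are infinitely many, and there exist $\lambda\in\mathbb Q\setminus\{0\}$ and $x_0$ such that $(Ua)(x)=a(\lambda x+x_0)$ for all $a\in\cA$.
\end{proposition}

\begin{proof}
The first assertion holds because $U$ commutes with $R_\theta$. Assume that two lines are active. Let $\Lambda$ be the set of $k$ such that $\hat a(k)\neq0$ for some $a\in\cA$, and define $\wt\Lambda$ likewise.

\emph{Step 1: $\Lambda$ and $\wt\Lambda$ are groups.} The set $\Lambda$ is symmetric and contains $0$. Let $k,l\in\Lambda$ be linearly independent. Choose $a\in R_{\R k}\cA$ and $b\in R_{\R l}\cA$ with $\hat a(k)\hat b(l)\ne0$. Then $\widehat{ab}(k+l)=\hat a(k)\hat b(l)$, so $k+l\in\Lambda$.

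If instead $k,l$ are nonzero and parallel, with $k+l\ne0$, choose $j\in\Lambda$ off their line. Then $k+j$ and $l-j$ are linearly independent members of $\Lambda$, so again $k+l\in\Lambda$. Thus $\Lambda$ is a group of rank at least two, and infinitely many lines are active. The same holds for $\wt\Lambda$.

\emph{Step 2: three lines produce a Fourier multiplier.} Let $\theta\ne\theta'$ be active, and let $\iota:\theta\to\theta'$ be a linear bijection. Put $\theta''=\{k+\iota k:k\in\theta\}$. For $b\in R_{\theta'}\cA$ of mean zero, define
\[
Na=R_\theta\big(b\,R_{\theta''}(b\,R_\theta a)\big),
\]
and define $\wt N$ with $Ub$ in place of $b$. Then $N\cA\subset\cA$ and $UN=\wt NU$ on $\cA$.

For $k\in\theta$ and $l\in\theta'$, the sum $k+l$ lies on $\theta''$ only when $l=\iota k$. Returning to $\theta$ then requires the frequency $-\iota k$. Since $b$ is real,
\begin{equation}\label{eq:N}
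Ne_k=|\hat b(\iota k)|^2e_k\quad(k\in\theta\cap\Z^3),\qquad Ne_k=0\quad(k\notin\theta),
\end{equation}
where $\hat b=0$ off $\Z^3$. The same formula holds for $\wt N$, with $Ub$ in place of $b$.

\emph{Step 3: trigonometric polynomials.} Given an active line $\theta$, choose $\theta'$, $b$, $\iota$ and $k\in\Lambda\cap\theta$ with $\hat b(\iota k)\neq0$. The operator $N$ is compact, self-adjoint and nonzero on the $L^2$ closure of $\cA$. It therefore has an eigenfunction $a$ there with a nonzero eigenvalue. Then $Ua$ is an eigenfunction of $\wt N$ with the same eigenvalue. The symbols in \eqref{eq:N} tend to zero at infinity and vanish at the origin. So $a$ and $Ua$ are nonzero trigonometric polynomials of mean zero with frequencies on $\theta$. In particular $a$ is bounded, so $a\in\cA$.

\emph{Step 4: sinusoids and a common scale.} Let $\theta\neq\theta'$ be active, and let $b$ be a polynomial given by Step~3 for $\theta'$. Let $\pm l_0$ and $\pm\wt l_0$ be the highest frequencies of $b$ and $Ub$. Let $k_0$ and $\wt k_0$ generate the groups $\Lambda\cap\theta$ and $\wt\Lambda\cap\theta$. Choose $\iota$ with $\iota k_0=l_0$, and $a\in\cA$ with $\hat a(k_0)\ne0$.

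By \eqref{eq:N}, $Na$ is a nonzero sinusoid with frequencies $\pm k_0$. Hence $\wt NUa\ne0$, which requires $|\iota\wt k_0|\le|\wt l_0|$. This says that
\[
|\wt k_0|/|k_0|\le|\wt l_0|/|l_0|.
\]
Exchanging the two algebras gives the reverse inequality. So equality holds, and $UNa=\wt NUa$ is a sinusoid with frequencies $\pm\wt k_0$.

Any two active lines can be compared with a third line $\theta'$. Hence the rational number $\rho=|\wt k_0|/|k_0|$ does not depend on $\theta$. Every active line thus carries a nonzero sinusoid in $\cA$ whose image is a sinusoid with $\rho$ times its frequency.

\emph{Step 5: all frequencies.} Let $\Pi_k$ be the Fourier projection onto $\{k,-k\}$. Given $k\in\Lambda\setminus\{0\}$, take for $b$ a sinusoid from Step~4 on another line, and choose $\iota$ so that $\iota k$ is one of its frequencies. The functions $b$ and $Ub$ have the same $L^2$ norm. So \eqref{eq:N} gives $N=c\Pi_k$ and $\wt N=c\Pi_{\rho k}$ with the same $c>0$. Therefore
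\begin{equation}\label{eq:Pi}
\Pi_k\cA\subset\cA,\qquad U\Pi_k=\Pi_{\rho k}U\quad\text{on }\cA.
\end{equation}
The algebra $\cA_0$ of trigonometric polynomials in $\cA$ is thus spanned by constants and sinusoids. It is $L^2$-dense in $\cA$, and $U\cA_0$ consists of trigonometric polynomials.

\emph{Step 6: the substitution.} The functions $a\in\cA_0$ with $(Ua)(0)=0$ have a common zero $x_0$. Otherwise, by compactness, a finite sum of their squares would be strictly positive, while its image would vanish at $0$. This is impossible, because continuous functions on $Y$ with the same distribution have the same range. Subtracting constants gives $(Ua)(0)=a(x_0)$ for all $a\in\cA_0$.

For a sinusoid $a\in\cA_0$ with frequencies $\pm k$, \eqref{eq:Pi} now gives
\[
(Ua)(x)+(Ua)(-x)=2\cos(2\pi\rho k\cdot x)\,a(x_0)=a(x_0+\rho x)+a(x_0-\rho x).
\]
By linearity, the outer expressions agree for every $a\in\cA_0$. Apply this to $a$ and to $a^2$. Two pairs of numbers with the same sum and the same sum of squares agree up to order. Hence
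\[
\big((Ua)(x)-a(x_0+\rho x)\big)\big((Ua)(x)-a(x_0-\rho x)\big)=0\qquad(x\in\R^3).
\]
Both factors are analytic, so one of them vanishes identically. A vector space is not the union of two proper subspaces, so one sign works for all $a\in\cA_0$. Set $\lambda=\pm\rho$ accordingly. Density extends the formula to $\cA$.
\end{proof}

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:trees} identifies $\C$, the systems and the tree averages. Proposition~\ref{prop:glue} gives an isomorphism $U$ of directional algebras with $Uw_s=\wt w_s$. If at most one line is active, both models are laminates with a common normal. Their weights have the same distribution, which is case (b). Otherwise Proposition~\ref{prop:rigid} gives case (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By compactness in $BV$, any subsequence has a further subsequence with $w^i\to\wt w$ in $L^1$. The limit is bounded and satisfies \eqref{eq:mises}. By Lemma~\ref{lem:exp}, the expansion \eqref{eq:data} holds for $\M^i$ uniformly in $i$, and $\pi^i$ converges to the polynomial $\wt\pi$ formed from $\wt w$. Letting $i\to\infty$ at fixed $n$ shows that the response of $\M$ satisfies \eqref{eq:data} with $\wt\pi$ as well as with $\pi$.

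As in Lemma~\ref{lem:trees}, $\pi=\wt\pi$ and the tree averages agree. In particular $\av{\wt w_s}=\av{w_s}>0$, so $\wt w$ defines a slip model. Propositions~\ref{prop:glue} and~\ref{prop:rigid} show that it is equivalent to $\M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Two independently rotated nonzero deviatoric tensors coincide with probability zero. This gives disjointness.

Let $H$ be the span of a circuit with at most four members, so $\dim H\le3$. We claim that the singular matrices form a set of dimension at most one in the projective space of $H$. This can fail only if $\dim H=3$ and $\det$ vanishes on $H$. In that case choose axes so that $m=\operatorname{diag}(1,-1,0)\in H$. For $\eta\in H$, the coefficients of $t$ and $t^2$ in $\det(m+t\eta)$ give $\eta_{33}=0$ and $\eta_{13}^2=\eta_{23}^2$. So $H$ is one of the two three-dimensional spaces
\[
\{\eta\in\Dev:\ \eta_{33}=0,\ \eta_{23}=\pm\eta_{13}\}.
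\]
It then contains the matrix with zero diagonal, $\eta_{12}=\eta_{13}=1$ and $\eta_{23}=\pm1$. This matrix has determinant $\pm2$, a contradiction.

Every tensor $k\odot a$ is singular. A nonzero tensor has this form for at most two lines $\R k$, by unique factorization of its quadratic form. Hence the unit vectors $k$ with $k\odot a\in H\setminus\{0\}$ for some $a$ form a semialgebraic set of dimension at most one, which is null in the sphere. For fixed $k\in\Z^3\setminus\{0\}$, the vector $O_g^\top k/|k|$ avoids this set almost surely. There are countably many $k$ and finitely many circuits, so the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
For a laminate with finitely many values of $w$, the space $\cH_0$ of Section~\ref{app:inv} is finite-dimensional. The reduced equation is smooth near $z=0$ for regular $E$, so it is an exact smooth model.

Now let $\M$ satisfy Assumption~\ref{as:main} and not be a laminate. We first show that the fields $\operatorname{dev}v_T$ span an infinite-dimensional space. Apply Propositions~\ref{prop:glue} and~\ref{prop:rigid} with $\wt\M=\M$. The algebra $\cA$ contains the weights, so it has at least two active lines, and hence infinitely many.

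For each active line $\theta$, choose a nonzero $a\in R_\theta\cA$ of mean zero and $d\in\Dev$ with $\Gamma_D(ad)\ne0$. We have $ad=\sum_sw_sa_sm_s$, where $a_s=a\,m_s\cdot\mathsf A^{-1}d\in\cA$. By Proposition~\ref{prop:glue} and Lemma~\ref{lem:sigma}, $(a_s)_s$ lies in the closed span of the $a_T$. So $\Gamma_D(ad)$ lies in the closed span of the $\operatorname{dev}v_T$. The fields obtained from different lines are orthogonal, which proves the claim.

Suppose that \eqref{eq:markov} is an exact smooth model. Choose trees $T_0,\dots,T_n$ with linearly independent $\operatorname{dev}v_{T_i}$, and take $M=2\max_i|T_i|+1$. Fix $E_0\in\cE'$, and put $f(\xi)=F(E_0,\xi)-\C E_0$ and $G_E=G(E,\cdot)$. Append a step $E_0$ to a short history and let its duration tend to zero. This shows that $f(\xi)=\av z$ at the end of the history. Taylor's theorem and Lemma~\ref{lem:exp} then give
\[
(G_{E_1}\cdots G_{E_L}f)(0)=(X_{E_1}\cdots X_{E_L}h)(0)
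\]
for $L\le M$ and regular $E_i\in\cE'$.

Statement \eqref{eq:span} uses only density, so it holds with strains from $\cE'$. Define $G_{s,j}$ by the same linear combination of the $G_E$. Let $\ell_i$ be the vector field near $0\in\R^n$ obtained from the commutator for $\partial_{v_{T_i}}$ on replacing each $X_{s,j}$ by $G_{s,j}$.

The $n+1$ vectors $\ell_i(0)$ are linearly dependent. Choose a nontrivial combination $\ell=\sum_ic_i\ell_i$ with $\ell(0)=0$, and put $v=\sum_ic_iv_{T_i}$. For every $s$,
\[
0=(\ell\,\ell\,G_{s,2}f)(0)=(\partial_v\partial_vX_{s,2}h)(0)=2\av{w_s(m_s\cdot v)^2}\,\C m_s.
\]
By \eqref{eq:mises}, $\operatorname{dev}v=0$. This contradicts the choice of the trees.
\end{proof}

\end{document}
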